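# Payoff-Based Extension of Monotone Games from Actions to States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex games whose costs are given only on the joint action set, although learning agents may sample points outside it. We prove that every monotone game with Lipschitz costs extends to a monotone game on the whole space with the same Nash equilibria. Each agent can evaluate the extension from one cost value at a feasible joint action. For every norm and all compact convex action sets, the Lipschitz constant grows at most by the dimension $d$ of one agent's action. For the maximum norm, no rule of this kind guarantees a factor below $d-2$. Differentiability cannot be preserved in general. As a case study, we obtain convergent Gaussian payoff-based learning with feasible play in nonsmooth monotone games.

**Keywords:** monotone games, payoff-based algorithm, extension theorem, Steiner point

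## 1. Introduction

An agent that observes only its own cost must experiment in order to learn. In the algorithm of Tatarenko and Kamgarpour (2016), it experiments by drawing a *state* from a Gaussian distribution. A state need not be a feasible *action*, so the costs are assumed to be defined on the whole space. The pseudo-monotonicity assumption, however, concerns only the action set. The game in Gaussian mixed strategies, which drives the algorithm, may therefore fail to be monotone even when the original game is.

This suggests a question that, to our knowledge, has not been considered. Can every monotone game be extended from actions to states so that it remains a monotone game? If so, can the agents evaluate the extension while playing only feasible actions?

Later work on payoff-based learning does not address this. Tatarenko and Kamgarpour (2019) note that the original algorithm can fail in merely monotone games. They add a regularization term and again assume costs defined everywhere. Bravo et al. (2018) and Huang and Hu (2023) keep play feasible by shrinking the action sets towards an interior ball, following Flaxman et al. (2005). This changes the game and restricts the sampling distribution.

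The classical extension theorems give only part of an answer. A bounded monotone operator extends to the whole space (Minty, 1962; Debrunner and Flor, 1964). For $d\ge2$, however, the blocks of the extension need not be gradients, so it need not come from a game. The formula of McShane (1934) extends a convex function (Hiriart-Urruty, 1980), and its variants handle potential and two-player zero-sum games. It uses the whole function and does not cover general-sum games.

For a single learner, Cutkosky and Orabona (2018) remove constraints using gradient feedback. The closest result is that of Fokkema et al. (2024), who extend a convex function using one feasible query and the gauge of the set. Their Lipschitz constant depends on the shape of the set, and their formula destroys monotonicity already in a bilinear game (Remark 2).

Our contributions are the following. We answer both questions affirmatively, for any number of agents and any compact convex action sets, at the price of a factor $d$ in the Lipschitz constant. We show that this factor is optimal over all norms up to an additive 2. We also show that a monotone extension may be forced to have a kink.

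Two ideas are borrowed from convex body chasing. Our map from states to actions is the functional Steiner point of Sellke (2020), which builds on Bubeck et al. (2020). Our lower bound uses the cube adversary of Friedman and Linial (1993). The new steps are the convexity of the construction in the state, the resulting transfer of monotonicity, and the encoding of an adaptive adversary in one polytope with two extra coordinates.

Section 2 formulates the problem. Section 3 gives the extension and the lower bound. Section 4 applies the extension to learning, and Section 5 concludes.

**Notations and basic definitions.** We write $[N]=\{1,\dots,N\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $B$. Distances and Lipschitz constants on $\mathbb R^d$ refer to $\|\cdot\|$. For a convex function $f$ on a convex set $C$,
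$$\partial f(a)=\{g:\ f(z)\ge f(a)+\langle g,z-a\rangle\ \text{ for all } z\in C\}.$$

## 2. Problem Formulation

### 2.1 Extending a game beyond its action sets

Let $\Gamma$ be a game with $N$ agents, action sets $A_i\subset\mathbb R^d$ and costs $J_i:A\to\mathbb R$, where $A=A_1\times\dots\times A_N$.

**Assumption 1.** Each $A_i$ is nonempty, compact and convex. Each $J_i$ is continuous on $A$. For fixed $a^{-i}$, it is convex and $G_i$-Lipschitz in $a^i$, where $G_i>0$.

The *game mapping* is $M(a)=\prod_i\partial_{a^i}J_i(a)$. The Nash equilibria are the points with $0\in M(a)$, and at least one exists (Rosen, 1965).

**Definition 1.** The game is *monotone* if $\langle g-g',a-a'\rangle\ge0$ whenever $g\in M(a)$ and $g'\in M(a')$. A point $a^*\in A$ is *variationally stable* if $\langle g,a-a^*\rangle\ge0$ whenever $g\in M(a)$. It is *strictly* so if the inequality is strict for $a\ne a^*$.

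For differentiable costs, $M$ is the vector of partial gradients plus the normal cone of $A$, so these are the usual notions. In that case every Nash equilibrium of a pseudo-monotone game is variationally stable. We use the same definitions for games with action sets $\mathbb R^d$.

**Definition 2.** An *extension* of $\Gamma$ is a game with action sets $\mathbb R^d$ whose costs $\hat J_i$ are continuous, convex in $x^i$, and equal to $J_i$ on $A$. It is *payoff-based* if
$$\hat J_i(x)=\Phi_i\big(x^i,\ J_i(R_1(x^1),\dots,R_N(x^N))\big),$$
where $R_i:\mathbb R^d\to A_i$ and $\Phi_i:\mathbb R^d\times\mathbb R\to\mathbb R$ depend only on $A_i$, $G_i$ and the norm.

Thus an agent in state $x^i$ plays the action $R_i(x^i)$, observes its cost, and corrects that number using its own state. We seek a payoff-based extension that preserves monotonicity.

### 2.2 Monotone extensions and differentiability

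The following example shows that nonsmooth extensions must be allowed, even for polynomial costs.

**Proposition 1.** Let $\alpha\ge0$, and consider the game on $[0,1]\times[-1,1]$ with
$$J_1(x,y)=-xy^2+\tfrac\alpha2x^2,\qquad J_2(x,y)=xy^2+\tfrac\alpha2y^2 .$$
It is monotone, and strongly monotone if $\alpha>0$. Let $T:\mathbb R^2\to\mathbb R^2$ be a monotone extension of its vector of partial gradients. If $\alpha=0$, then $T$ is discontinuous. If $\alpha>0$, its Euclidean Lipschitz constant is at least $1/(4\alpha)$.

*Proof.* The vector of partial gradients is $(-y^2+\alpha x,\ 2xy+\alpha y)$. The symmetric part of its Jacobian is $\operatorname{diag}(\alpha,2x+\alpha)$, which gives the first claim.

For $s>0$, monotonicity between $(-s,0)$ and $(0,\pm1)$ reads
$$-s\,\big(T_1(-s,0)+1\big)\mp T_2(-s,0)+\alpha\ge0 .$$
Adding the two inequalities gives $T_1(-s,0)\le-1+\alpha/s$, whereas $T_1(0,0)=0$. Let $s\to0$ if $\alpha=0$, and take $s=2\alpha$ otherwise. ∎

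## 3. Solution Approach

### 3.1 Payoff-based extension

Let $C\subset\mathbb R^d$ be nonempty, compact and convex. For $x\in\mathbb R^d$ and $\theta\in B$, put
$$H(x,\theta)=\min_{z\in C}\big\{\langle\theta,z\rangle+\|x-z\|\big\}.$$
Let $n=n(\theta)$ be the Euclidean outer unit normal of $\partial B$, and let $dS$ be surface measure. Define
$$R(x)=\frac1{\operatorname{vol}B}\int_{\partial B}H(x,\theta)\,n\,dS,\qquad u(x)=\frac1{\operatorname{vol}B}\int_{\partial B}H(x,\theta)\,\|n\|\,dS.\tag{1}$$
For the Euclidean norm, $R(x)=d\,\mathrm E[\theta H(x,\theta)]$ and $u(x)=d\,\mathrm E[H(x,\theta)]$, with $\theta$ uniform on the unit sphere. For $d=1$, these are the projection onto $C$ and the distance to $C$.

Let $(R_i,u_i)$ be the pair (1) for $C=A_i$. Write $\mathbf R(x)=(R_1(x^1),\dots,R_N(x^N))$, and let $\hat\Gamma$ be the game with costs
$$\hat J_i(x)=J_i(\mathbf R(x))+G_i\,u_i(x^i).\tag{2}$$

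**Theorem 1.** Under Assumption 1, the following hold.

(a) $\hat\Gamma$ is a payoff-based extension of $\Gamma$, and $\hat J_i$ is $dG_i$-Lipschitz in $x^i$.

(b) If $\Gamma$ is monotone, then $\hat\Gamma$ is monotone on $\mathbb R^{Nd}$. Every variationally stable point of $\Gamma$ is variationally stable in $\hat\Gamma$.

(c) The two games have the same Nash equilibria. Moreover, for all $x\in\mathbb R^{Nd}$ and $z\in A_i$, with $a=\mathbf R(x)$,
$$J_i(a)-J_i(z,a^{-i})\le\hat J_i(x)-\hat J_i(z,x^{-i}).\tag{3}$$

**Remark 1.** Any payoff-based algorithm that queries arbitrary states can therefore be run on $\hat\Gamma$ with feasible play. By (3), its bounds on regret and on the gain from unilateral deviations pass to the actions played. For guarantees that rest on monotonicity and on the constants $G_i$, feasibility costs only the replacement of $G_i$ by $dG_i$.

To state the converse, we say that a pair $R:\mathbb R^d\to C$, $\Phi:\mathbb R^d\times\mathbb R\to\mathbb R$ is a *rule with constant $L$* if the following holds. For every convex 1-Lipschitz function $f$ on $C$, the function $x\mapsto\Phi(x,f(R(x)))$ is convex, $L$-Lipschitz and equal to $f$ on $C$.

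A payoff-based extension that works for all monotone games and loses a factor $L$ provides such a rule. Indeed, the game with $J_1(a)=f(a^1)$ and all other costs zero is monotone.

**Theorem 2.** Let $d\ge3$, $1\le p\le\infty$ and $0<\delta<1$, and let $\|\cdot\|$ be the $\ell_p$ norm. There is a polytope $C\subset\mathbb R^d$ on which every rule has constant
$$L\ge(1-\delta)(d-2)^{1-1/p}.$$

Hence the best factor valid for all norms and action sets lies between $d-2$ and $d$. For the Euclidean norm it lies between $\sqrt{d-2}$ and $d$.

**Remark 2.** Two simpler constructions fail.

The first is the Euclidean projection. By Step 1 of Section 3.3, the coordinates of $R$ in any rule are differences of finite convex functions, so they are directionally differentiable. The projection onto a planar convex set need not be (Shapiro, 1994).

The second is the gauge extension $\pi(x)f(x/\pi(x))+c(\pi(x)-1)$, where $\pi$ is the maximum of 1 and the gauge of the set. Let both agents apply it to $J_1=-J_2=a^1a^2$ on $[-1,1]^2$. On the region $x^1>1$, $|x^2|<1$, the game mapping becomes $(x^2+c,\,-1)$, which is not monotone.

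We record two consequences of the construction. For $\sigma>0$ and a standard Gaussian vector $\xi$ in $\mathbb R^{Nd}$, the *game in mixed strategies* has costs $\tilde J_i(\mu)=\mathrm E\,\hat J_i(\mu+\sigma\xi)$.

**Corollary 1.** If $\Gamma$ is monotone and satisfies Assumption 1, then the game in mixed strategies has smooth costs of at most linear growth. Its game mapping is monotone and Lipschitz on $\mathbb R^{Nd}$.

**Corollary 2.** Let the costs $J_i$ be $C^2$ near $A$. If the vector of partial gradients is monotone on a neighbourhood of $A$, then $\Gamma$ has a monotone $C^2$ extension with bounded second derivatives. If $A$ has nonempty interior and this vector is $\alpha$-strongly monotone on $A$, then for every $\alpha'\in(0,\alpha)$ there is such an extension that is $\alpha'$-strongly monotone.

The extension in Corollary 2 uses costs just outside $A$, so it is not payoff-based. By Proposition 1, monotonicity on $A$ alone would not suffice for it.

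### 3.2 Proof of main result (Theorem 1)

We first show that the pair (1) extends linear costs. We then pass to convex costs and obtain an inequality for subgradients. When this inequality is added at two states, the penalty cancels and monotonicity follows.

We use the minimax theorem (Sion, 1958) in the following form. Let $Y$ be convex and $Q$ compact and convex. If $K(y,g)$ is continuous and convex in $y\in Y$, and continuous and concave in $g\in Q$, then $\inf_y\max_gK=\max_g\inf_yK$.

**Lemma 1.** The map $R$ in (1) takes values in $C$. For every $g\in B$, the function
$$\Psi_g=u+\langle g,R\rangle$$
is convex and $d$-Lipschitz. The map $R$ is $d$-Lipschitz, and
$$\|R(x)-x\|\le u(x)\le d\,\operatorname{dist}(x,C).\tag{4}$$

*Proof.* The function $H(x,\cdot)$ is a minimum of affine functions with slopes in $C$. It is therefore concave and Lipschitz, and its gradient, where it exists, is a minimizing point $z\in C$. By the divergence theorem,
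$$R(x)=\frac1{\operatorname{vol}B}\int_B\nabla_\theta H(x,\theta)\,d\theta\in C .$$
This is the identity between the two forms of Sellke's functional Steiner point.

The function $H(\cdot,\theta)$ is 1-Lipschitz. It is convex because it is a partial minimum of a jointly convex function. By (1),
$$\Psi_g(x)=\frac1{\operatorname{vol}B}\int_{\partial B}H(x,\theta)\,\big(\|n\|+\langle g,n\rangle\big)\,dS.\tag{5}$$
The weight in (5) is nonnegative, since $\|g\|_*\le1$. As $n$ is normal to $B$ at $\theta$, we have $\|n\|=\max_{\theta'\in B}\langle\theta',n\rangle=\langle\theta,n\rangle$. The divergence theorem then gives
$$\int_{\partial B}\|n\|\,dS=d\operatorname{vol}B,\qquad\int_{\partial B}n\,dS=0 .$$
So (5) integrates convex 1-Lipschitz functions against a positive measure of mass $d$, and $\Psi_g$ is convex and $d$-Lipschitz. Since $\langle g,R\rangle=(\Psi_g-\Psi_{-g})/2$ for all $g\in B$, the map $R$ is $d$-Lipschitz.

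Finally, $H(x,\theta)\ge\langle\theta,x\rangle$, with equality for $x\in C$. Replacing $H$ by $\langle\theta,x\rangle$ in (5) gives $\langle g,x\rangle$: the term with $\|n\|$ vanishes by symmetry of $B$, and the other term is computed by the divergence theorem. Thus $\Psi_g(x)\ge\langle g,x\rangle$ for all $g\in B$, with equality on $C$. This gives the first inequality in (4). The second holds because $u=\Psi_0$ is $d$-Lipschitz and vanishes on $C$. ∎

In particular, $R$ is the identity on $C$, and $u$ is zero on $C$ and positive elsewhere.

**Lemma 2.** Let $R:\mathbb R^d\to C$ and $u:\mathbb R^d\to\mathbb R$ be any maps such that $u+\langle g,R\rangle$ is convex and $d$-Lipschitz for every $g\in B$. Let $f$ be convex and $G$-Lipschitz on $C$. Then $\hat f=f\circ R+Gu$ is convex and $dG$-Lipschitz. For each $p\in\partial\hat f(x)$, there is $g\in\partial f(R(x))$ with $\|g\|_*\le G$ such that, for all $y\in\mathbb R^d$,
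$$\langle p,y-x\rangle\le\langle g,R(y)-R(x)\rangle+G\big(u(y)-u(x)\big).\tag{6}$$

*Proof.* The function $\min_{z\in C}\{f(z)+G\|\cdot-z\|\}$ is a convex $G$-Lipschitz extension of $f$. Hence $f$ has a subgradient in $GB$ at every point of $C$. With $f^*(g)=\max_{z\in C}\{\langle g,z\rangle-f(z)\}$, it follows that
$$\hat f(y)=\max_{g\in GB}\big\{\langle g,R(y)\rangle+Gu(y)-f^*(g)\big\},\tag{7}$$
and the maximizers are the points of $\partial f(R(y))\cap GB$. Each function in braces is convex and $dG$-Lipschitz in $y$, so $\hat f$ is too.

Let $K(y,g)$ be the expression in braces minus $\langle p,y\rangle$. It is convex in $y$ and concave in $g$. Since $p\in\partial\hat f(x)$, the point $x$ minimizes $\max_gK(\cdot,g)$. By the minimax theorem, there is $g\in GB$ with
$$\inf_yK(y,g)=\max_{g'\in GB}K(x,g')\ge K(x,g).$$
The left side is at most $K(x,g)$, so equality holds throughout. Therefore $g$ is a maximizer in (7) at $x$, and $x$ minimizes $K(\cdot,g)$. The first fact gives $g\in\partial f(R(x))$, and the second is (6). ∎

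*Proof of Theorem 1.* By Lemma 1, the cost (2) is continuous and equals $J_i$ on $A$. Applying Lemma 2 to $f=J_i(\cdot,\mathbf R(x)^{-i})$ proves (a).

For (b), let $\hat M$ be the game mapping of $\hat\Gamma$, and put $U(x)=\sum_iG_iu_i(x^i)$. Let $p\in\hat M(x)$. Summing (6) over the agents gives $g\in M(\mathbf R(x))$, with $\|g^i\|_*\le G_i$, such that
$$\langle p,y-x\rangle\le\langle g,\mathbf R(y)-\mathbf R(x)\rangle+U(y)-U(x)\quad\text{for all }y.\tag{8}$$
For $p'\in\hat M(y)$, the same inequality holds with $x$ and $y$ exchanged and some $g'\in M(\mathbf R(y))$. Adding the two, we obtain
$$\langle p-p',x-y\rangle\ge\langle g-g',\mathbf R(x)-\mathbf R(y)\rangle .$$
The right side is nonnegative if $\Gamma$ is monotone. Taking $y=a^*\in A$ in (8) instead gives
$$\langle p,x-a^*\rangle\ge\langle g,\mathbf R(x)-a^*\rangle+U(x),\tag{9}$$
which proves the claim on variational stability.

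For (c), inequality (3) follows from $u_i\ge0$ and $\hat J_i(z,x^{-i})=J_i(z,a^{-i})$. If $x^i\notin A_i$, agent $i$ strictly lowers $\hat J_i$ by moving to $R_i(x^i)$. So every equilibrium of $\hat\Gamma$ lies in $A$, and is then an equilibrium of $\Gamma$. Conversely, if $a^*$ is an equilibrium of $\Gamma$, then for every $x^i$,
$$\hat J_i(x^i,a^{*-i})\ge J_i(R_i(x^i),a^{*-i})\ge J_i(a^*)=\hat J_i(a^*).\qquad∎$$

*Proof of Corollary 1.* By (2) and (4), the costs $\hat J_i$ grow at most linearly. Their Gaussian averages are therefore smooth and grow at most linearly. By Theorem 1(a), the vector $p(x)$ of partial gradients of $\hat\Gamma$ exists almost everywhere and is bounded. The game mapping in mixed strategies is $\mathrm E\,p(\mu+\sigma\xi)$, which is Lipschitz as the Gaussian average of a bounded function. Applying Theorem 1(b) at $\mu+\sigma\xi$ and $\mu'+\sigma\xi$ and taking expectations shows that it is monotone. ∎

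*Proof of Corollary 2.* Let $C_i$ be the closed $\rho$-neighbourhood of $A_i$. Choose $\rho$ so small that the game is $C^2$ and monotone near $\prod_iC_i$. Each cost is then convex and Lipschitz in the agent's own action on this product.

Convolve the pair (1) for $C_i$ with a smooth even probability density supported in the ball of radius $\rho$. The new pair satisfies the hypothesis of Lemma 2 and has bounded first and second derivatives. On $A_i$, it still has $R_i(x^i)=x^i$ and $u_i(x^i)=0$. So (2) defines a $C^2$ extension with bounded second derivatives, and it is monotone by (8).

In the strongly monotone case, the symmetric part of the Jacobian is at least $\alpha I$ on $A$, and hence at least $\alpha'I$ near $A$. Apply the first part to the costs $J_i-\frac{\alpha'}2|a^i|^2$, and add the quadratic terms back. ∎

### 3.3 Proof of the lower bound (Theorem 2)

We first reduce an arbitrary rule to the form (2). We then construct a polytope and a tree of nearby states along which the penalty must increase $d-2$ times.

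**Step 1: reduction to a penalty.** Let $(R,\Phi)$ be a rule with constant $L$ on a set $C$ with nonempty interior. Applying it to the constant function $f\equiv c$ gives $|\Phi(x,c)-c|\le L\operatorname{dist}(x,C)$.

Let $\mathfrak m$ be an invariant mean on the bounded functions of $c\in\mathbb R$. This is a positive, translation-invariant linear functional with $\mathfrak m[1]=1$, and it exists because $\mathbb R$ is abelian. Put $u(x)=\mathfrak m[\Phi(x,c)-c]$.

For $g\in B$, apply the rule to $f=\langle g,\cdot\rangle+c$. The function
$$x\mapsto\Phi\big(x,\langle g,R(x)\rangle+c\big)-c$$
is convex and equals $\langle g,x\rangle$ on $C$. By translation invariance, its mean over $c$ is $u(x)+\langle g,R(x)\rangle$. Since $\mathfrak m$ is positive and linear,
$$u+\langle g,R\rangle\ \text{ is convex and equals }\langle g,\cdot\rangle\text{ on }C.\tag{10}$$
A convex function that vanishes on an open set is nonnegative. Hence $u(x)+\langle g,R(x)-x\rangle\ge0$ for all $g\in B$, and
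$$\|R(x)-x\|\le u(x)\le L\operatorname{dist}(x,C).\tag{11}$$

**Step 2: the polytope.** Put $m=d-2$. Choose $0<q\le1/9$ with $32q^2\le\delta$, and let $D=mq^{-2m-2}$.

For $\epsilon=\pm1$, let $\pi_\epsilon$ be the distribution with mass $1/5$ at $2\epsilon$ and mass $4/5$ at $-\epsilon/2$. Both distributions have mean 0 and second moment 1. Each *digit* $\eta\in\{\pm2,\pm\frac12\}$ lies in the support of exactly one $\pi_\epsilon$, and we write $e(\eta)=\epsilon$.

For a word $\omega=(\omega_1,\dots,\omega_k)$ of digits, $0\le k\le m$, define
$$t_\omega=\sum_{j\le k}q^j\omega_j,\qquad v_k=\sum_{j=k+1}^mq^{2j},\qquad x_\omega=\big(Dt_\omega,\ D(t_\omega^2+v_k),\ 0,\dots,0\big)\in\mathbb R^d .$$
For $k<m$ and *either* sign $\epsilon$, the two moment identities give
$$x_\omega=\sum_\eta\pi_\epsilon(\eta)\,x_{\omega\eta}.\tag{12}$$
Let $C$ be the convex hull of the points
$$a_\omega=\big(Dt_\omega,\ Dt_\omega^2,\ e(\omega_1),\dots,e(\omega_m)\big),$$
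where $\omega$ ranges over the words of length $m$.

The set $C$ has nonempty interior. Indeed, suppose that $c_0+c_1t_\omega+c_2t_\omega^2+\sum_jc'_je(\omega_j)=0$ for all these words. Averaging under $\pi_{\epsilon_1}\otimes\dots\otimes\pi_{\epsilon_m}$ gives $c_0+c_2v_0+\sum_jc_j'\epsilon_j=0$ for all signs, so every $c'_j$ is zero. Since $t_\omega$ takes at least three values, $c_0=c_1=c_2=0$ as well.

For words of length $m$, we have $\|x_\omega-a_\omega\|=m^{1/p}$. By (12) and convexity of the distance,
$$\operatorname{dist}(x_\omega,C)\le m^{1/p}\quad\text{for every word }\omega.\tag{13}$$

**Step 3: the rule must follow the last digit.** We may assume $L\le m^{1-1/p}$, since otherwise there is nothing to prove. By (11) and (13), each coordinate of $R(x_\omega)-x_\omega$ is then at most $m$ in absolute value.

Fix a word $\omega$ of length $k\ge1$, and write $R(x_\omega)$ as a convex combination $\sum_{\omega'}\lambda_{\omega'}a_{\omega'}$. Comparing the first two coordinates and using $|t_\omega|\le1/4$, we get
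$$\begin{aligned}\sum_{\omega'}\lambda_{\omega'}(t_{\omega'}-t_\omega)^2&=\Big(\sum_{\omega'}\lambda_{\omega'}t_{\omega'}^2-t_\omega^2\Big)-2t_\omega\Big(\sum_{\omega'}\lambda_{\omega'}t_{\omega'}-t_\omega\Big)\\&\le v_k+\frac{2m}D\le4q^{2k+2}.\end{aligned}$$

Suppose that $\omega'$ does not begin with $\omega$, and let $j\le k$ be the first position at which they differ. Distinct digits differ by at least 1 and at most 4, so
$$|t_{\omega'}-t_\omega|\ge q^j\Big(1-\frac{4q}{1-q}\Big)\ge\frac{q^k}2 .$$
Such words therefore have total weight at most $16q^2$. For all other words, coordinate $k+2$ of $a_{\omega'}$ is $e(\omega_k)$. Writing $R^{(k)}$ for coordinate $k+2$ of $R$, we conclude that
$$e(\omega_k)\,R^{(k)}(x_\omega)\ge1-32q^2\ge1-\delta.\tag{14}$$

**Step 4: the penalty accumulates.** Let $\omega$ have length $k-1<m$. Choose $\epsilon$ with $\epsilon R^{(k)}(x_\omega)\le0$. The function $u-\epsilon R^{(k)}$ is convex by (10). Hence (12) and (14) give
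$$\sum_\eta\pi_\epsilon(\eta)\,u(x_{\omega\eta})\ \ge\ u(x_\omega)-\epsilon R^{(k)}(x_\omega)+\sum_\eta\pi_\epsilon(\eta)\,\epsilon R^{(k)}(x_{\omega\eta})\ \ge\ u(x_\omega)+1-\delta .$$
So appending a suitable digit increases $u$ by at least $1-\delta$. Starting from the empty word, where $u\ge0$, we reach a word of length $m$ with $u(x_\omega)\ge(1-\delta)m$. By (11) and (13), $u(x_\omega)\le Lm^{1/p}$, and the theorem follows. ∎

## 4. Case Study: Learning with Feasible Actions

We apply the extension to the algorithm that motivated it. The convergence theorems for games cited in Section 1 use a Lipschitz game mapping. Here only Assumption 1 is imposed on the regularity of the costs.

### 4.1 Problem setup

Take the Euclidean norm, let $\mu(1)\in A$, and let $\xi(t)$ be independent standard Gaussian vectors in $\mathbb R^{Nd}$. At time $t$, agent $i$ forms the state $x^i(t)=\mu^i(t)+\sigma(t)\xi^i(t)$ and plays the action $a^i(t)=R_i(x^i(t))\in A_i$. It observes $J_i(a(t))$ and updates
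$$\mu^i(t+1)=\operatorname{Proj}_{A_i}\Big[\mu^i(t)-\beta(t)\Big(\big(J_i(a(t))+G_iu_i(x^i(t))\big)\frac{\xi^i(t)}{\sigma(t)}+\varepsilon(t)\mu^i(t)\Big)\Big].\tag{15}$$
With $\varepsilon=0$, this is the algorithm of Tatarenko and Kamgarpour (2016) run on $\hat\Gamma$. With $\varepsilon>0$, it is their 2019 variant.

We take $\beta(t)=t^{-b}$ and $\sigma(t)=t^{-s}$, where $b<1$, $b+s>1$ and $2(b-s)>1$. The exponents $b=0.91$ and $s=0.2$ of the 2016 simulations satisfy these conditions.

### 4.2 Convergence

**Theorem 3.** Let Assumption 1 hold. In each of the following cases, $\mu(t)$ and the played actions $a(t)$ converge almost surely to the Nash equilibrium $a^*$.

(a) The point $a^*$ is strictly variationally stable, and $\varepsilon(t)=0$.

(b) The game is monotone, $a^*$ is its equilibrium of least norm, and $\varepsilon(t)=t^{-r}$ with $0<r<1-b$.

Given Theorem 1, the proof follows the scheme of Tatarenko and Kamgarpour (2019). Let $\mathrm E_t$ denote expectation given $\xi(1),\dots,\xi(t-1)$. We use the following result of Robbins and Siegmund (1971). If nonnegative adapted variables satisfy $\mathrm E_tz_{t+1}\le z_t-\zeta_t+c_t$ with summable constants $c_t\ge0$, then almost surely $z_t$ converges and $\sum_t\zeta_t<\infty$.

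*Proof.* Below, $K$ denotes constants independent of $t$, and we omit the argument $t$ where possible. Let $p(x)$ be the bounded vector of partial gradients of $\hat\Gamma$, defined almost everywhere.

Gaussian integration by parts gives $\mathrm E_t[\hat J_i(x)\xi^i/\sigma]=\mathrm E_t\,p^i(x)$. The second moment of this estimator is at most $K/\sigma^2$, because $J_i$ is bounded on $A$ and $u_i(x^i)\le d\sigma|\xi^i|$. Since the projection is nonexpansive and $\mu=x-\sigma\xi$, for every $z\in A$ we have
$$\mathrm E_t|\mu(t+1)-z|^2\le|\mu-z|^2-2\beta\big(\mathrm E_t\langle p(x),x-z\rangle+\varepsilon\langle\mu,\mu-z\rangle\big)+c_t,\tag{16}$$
where $c_t=K(\beta\sigma+\beta^2/\sigma^2)$ is summable. By Lemma 1, $|a(t)-\mu(t)|\le d\sigma|\xi(t)|$, which tends to zero almost surely. It therefore suffices to prove that $\mu(t)\to a^*$.

(a) An equilibrium exists, and strict variational stability forces it to be $a^*$. Let
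$$w(a)=\min\big\{\langle g,a-a^*\rangle:\ g\in M(a),\ |g^i|\le G_i\text{ for all }i\in[N]\big\}.$$
The admissible pairs $(a,g)$ form a compact set. So $w$ is nonnegative, lower semicontinuous, and bounded away from zero outside each neighbourhood of $a^*$.

By (9), $\langle p(x),x-a^*\rangle\ge w(a(t))$. Thus (16) with $z=a^*$ shows that $|\mu(t)-a^*|$ converges and that $\sum_t\beta\,\mathrm E_tw(a(t))<\infty$, almost surely. If the limit were positive, $\mathrm E_tw(a(t))$ would eventually be bounded away from zero. This contradicts $\sum_t\beta=\infty$.

(b) Let $y_t$ be an equilibrium of the game with costs $J_i+\frac{\varepsilon(t)}2|a^i|^2$, so that $-\varepsilon y_t\in M(y_t)$. Monotonicity gives
$$|y_{t+1}-y_t|\le\frac{|\varepsilon(t+1)-\varepsilon(t)|}{\varepsilon(t)}\,|y_{t+1}|\le\frac Kt .$$
It also gives $\langle y_t,y_t-z\rangle\le0$ for every equilibrium $z$ of $\Gamma$. Each cluster point $\bar y$ of $(y_t)$ is an equilibrium by continuity of the costs, and it satisfies the same inequality. Hence $|z|^2\ge|\bar y|^2+|z-\bar y|^2$ for every equilibrium $z$. So the equilibrium of least norm is unique, and $y_t\to a^*$.

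By (4), any $g\in M(y_t)$ with $|g^i|\le G_i$ belongs to $\hat M(y_t)$, because
$$\hat J_i(x^i,y_t^{-i})\ge J_i(y_t)+\langle g^i,R_i(x^i)-y_t^i\rangle+G_i|R_i(x^i)-x^i|\ge J_i(y_t)+\langle g^i,x^i-y^i_t\rangle .$$
For large $t$ this applies to $g=-\varepsilon y_t$. Theorem 1(b) then gives $\mathrm E_t\langle p(x),x-y_t\rangle\ge-\varepsilon\langle y_t,\mu-y_t\rangle$.

Put $Z_t=|\mu(t)-y_t|^2$. Inequality (16) with $z=y_t$ becomes
$$\mathrm E_t|\mu(t+1)-y_t|^2\le(1-2\beta\varepsilon)Z_t+c_t .$$
Using $|v+v'|^2\le(1+\beta\varepsilon)|v|^2+(1+\frac1{\beta\varepsilon})|v'|^2$, we obtain for large $t$
$$\mathrm E_tZ_{t+1}\le(1-\beta\varepsilon)Z_t+2c_t+Kt^{b+r-2}.$$
Since $b+r<1$, the last term is summable and $\sum_t\beta\varepsilon=\infty$. Therefore $Z_t$ converges and $\sum_t\beta\varepsilon Z_t<\infty$, so $Z_t\to0$ almost surely. ∎

## 5. Conclusion

Every monotone game with Lipschitz costs is the restriction of an unconstrained monotone game with the same equilibria, and the agents can play the latter using only feasible actions. The price is a factor $d$ in the Lipschitz constant. Among payoff-based extensions and over all norms, this is optimal up to an additive 2. Asking for a differentiable monotone extension excludes some polynomial games.

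Three questions remain open. For the Euclidean norm, we have located the best factor only between $\sqrt{d-2}$ and $d$. The lower bound concerns deterministic rules with one query, so an extension that uses the whole game might do better. Finally, for pseudo-monotone games we preserve variational stability, and we do not know whether pseudo-monotonicity itself can be preserved.
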